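\documentclass[10pt]{article}

\usepackage[top=1in,bottom=1in,left=1.2in,right=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\Abs{\lVert}{\rVert}
\DeclarePairedDelimiter\ceil{\lceil}{\rceil}
\DeclarePairedDelimiter\ket{\lvert}{\rangle}
\DeclareMathOperator{\Top}{Top}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\textbf{\Large A Short Proof of Quantum Approximate $k$-Minimum Finding}}
\author{Claude}
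\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Gao, Ji, and Wang (ESA 2025) showed that $\widetilde{O}(\sqrt{nk})$ quantum
  queries suffice to approximately find the $k$ smallest of $n$ values, when a
  query returns only a superposition of $\eps$-accurate estimates.
  We give a short proof of their theorem.
  It uses one greedy loop, with amplitude amplification as its only quantum
  subroutine, and analyzes the loop by comparing it with a classical stream of
  independent samples.
  The weak and strong guarantees of the theorem follow together, and the error
  in the strong guarantee drops from $7\eps$ to the optimal $2\eps$.
\end{abstract}

\section{Introduction}

D\"urr and H{\o}yer~\cite{DH96} showed how to find the smallest of $n$ values
with $O(\sqrt{n})$ quantum queries.
D\"urr, Heiligman, H{\o}yer, and Mhalla~\cite{DHHM06} extended this to the $k$
smallest values, with the optimal bound $O(\sqrt{nk})$.
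Both algorithms read the values exactly, whereas subroutines such as phase
estimation and amplitude estimation supply a superposition of estimates.
For $k=1$, such inputs are handled by the generalized minimum finding of van
Apeldoorn, Gily\'en, Gribling, and de Wolf~\cite{vAGGdW20} (see
also~\cite{CdW23}), and Bae~\cite{Bae26} recently removed the logarithmic
overhead in that case.

General $k$ was settled, up to logarithmic factors, by Gao, Ji, and
Wang~\cite{GJW25}, whose proof is the only one we know of.
It has two stages.
The first calls generalized minimum finding $k$ times to obtain a \emph{weak}
solution.
The second extracts a threshold from that solution, estimates the probability
mass below the threshold by quantum counting, and samples from this mass to
obtain a \emph{strong} solution.
This leads us to ask:
\begin{center}
  \textit{Does a single greedy loop already find the $k$ minima from approximate
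    values?}
\end{center}
We show that it does, and that the reason is elementary.

\subsection{Approximate Oracles and Approximate Minimum Index Sets}

We work in the model of~\cite{GJW25}.
On input $i$, an \emph{$(\eps,\delta_0)$-approximate oracle} for
$v\in\mathbb{R}^n$ prepares a superposition of estimates that, if measured, is
within $\eps$ of $v_i$ except with probability $\delta_0$.
A set of $k$ indices is a \emph{weak} $(k,\gamma)$-approximate minimum index set
if its sorted values match the $k$ smallest entries of $v$ up to $\gamma$.
It is a \emph{strong} one if no value inside the set exceeds a value outside by
more than $\gamma$.
Formal definitions are in Sections~\ref{sec:oracle} and~\ref{sec:sets}.

\subsection{Main Results}

\begin{theorem}[Quantum Approximate $k$-Minimum Finding, informal version of
  Theorem~\ref{thm:main}]\label{thm:intro}
  Given an $(\eps,1/3)$-approximate oracle for $v\in\mathbb{R}^n$, a quantum
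  algorithm making $\widetilde{O}(\sqrt{nk})$ queries finds, with high
  probability, a set that is both a strong and a weak $(k,2\eps)$-approximate
  minimum index set for $v$.
\end{theorem}

This contains both parts of~\cite[Theorem~1.1]{GJW25}, which gives a weak set
with error $2\eps$ and a strong set with error $7\eps$; see
Table~\ref{tab:comparison} and Remark~\ref{rem:strength}.
The factor $2$ cannot be lowered, even for
$k=1$~\cite[Proposition~2.4]{Bae26}.

\begin{table}[h]
  \centering
  \caption{Algorithms with $\widetilde{O}(\sqrt{nk})$ Queries to an Approximate
    Oracle}\label{tab:comparison}
  \smallskip
  \begin{tabular}{@{}llp{7cm}@{}}
    \toprule
    & Guarantee & Quantum subroutines \\ \midrule
    \cite[Algorithm 1]{GJW25} & weak $2\eps$ & generalized minimum finding \\
    \cite[Algorithm 2]{GJW25} & strong $7\eps$
      & their Algorithm 1, quantum counting, amplitude amplification \\
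    This paper & weak and strong $2\eps$ & amplitude amplification \\
    \bottomrule
  \end{tabular}
\end{table}

\subsection{Techniques}

Consider the following classical procedure.
Draw a random index, measure an estimate of its value, and repeat, always
remembering the $k$ best estimates that belong to different indices.
After $T=O(n\log(2k))$ draws, the $k$ true minima have probably all been drawn.
From then on, the remembered indices form a strong $(k,2\eps)$-approximate
minimum index set.

Most draws change nothing: by symmetry, the $t$-th draw changes the memory with
probability at most $k/t$.
Amplitude amplification lets us skip the useless draws.
If a draw is useful with probability $p$, we pay $O(1/\sqrt{p})$ queries for a
useful draw and nothing for the others, which is $O(\sqrt{p})$ per draw on
average.
The total cost is therefore of order
\[
  \sum_{t=1}^{T}\sqrt{k/t}\le 2\sqrt{kT}=\widetilde{O}(\sqrt{nk}).
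\]

\subparagraph*{Relation to Earlier Work.}
The loop is the greedy algorithm of~\cite{DHHM06} for ``smallest values of
different type'', with estimates as values and indices as types.
We run it on a nonuniform distribution and stop it at a fixed budget,
as~\cite{vAGGdW20} does for $k=1$.
The analysis in~\cite{DHHM06} counts the improving elements of a uniform domain
until none is left.
We cannot afford to wait that long, since an improving estimate may have
arbitrarily small amplitude.
Our contribution is the comparison with a stream, which shows that the truncated
loop already returns a strong set.

The bound $k/t$ is an instance of backwards analysis~\cite{Sei93}, or of the
sampling lemma of~\cite{GW01}.
The principle that $T$ classical queries with $G$ unexpected answers cost
$O(\sqrt{TG})$ quantum queries is due to Lin and Lin~\cite{LL16}.
Beigi and Taghavi~\cite{BT20} extended it and applied it to exact ($k$-)minimum
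finding.
Their theorems concern a fixed input string, so we prove the bound we need
directly.
Coupon collecting and the reduction to an error-free oracle both appear
in~\cite{GJW25}.
None of the results in these papers is assumed below.

\section{Preliminaries}

\subsection{Notations}

Throughout, $[n]=\{1,\dots,n\}$, $k\in[n]$, $\eps\ge 0$, and $v\in\mathbb{R}^n$.
We fix an enumeration $s_1,\dots,s_n$ of $[n]$ with
$v_{s_1}\le\dots\le v_{s_n}$.
A query to a unitary $U$ is one use of $U$ or $U^\dagger$, possibly controlled.

\subsection{Concepts in Quantum Computing}

We need two standard facts.

\begin{theorem}[Amplitude Amplification, {\cite[Theorem~3]{BHMT02}}]\label{thm:aa}
  There are an absolute constant $c$ and a quantum algorithm
  $\mathsf{QSearch}(U,G)$ with the following property.
  Let $X$ be the outcome of measuring designated registers of $U\ket{0}$, let
  $G$ be a known set of outcomes, and let $p=\Pr[X\in G]$, which need not be
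  known.
  If $p>0$, the algorithm makes at most $c/\sqrt{p}$ queries to $U$ in
  expectation, and its output is distributed as $X$ conditioned on $X\in G$.
  If $p=0$, it keeps making queries forever.
\end{theorem}

The output distribution can be read off from the construction in~\cite{BHMT02}:
in every state that the algorithm measures, the component supported on $G$ is a
multiple of the corresponding component of $U\ket{0}$.

\begin{proposition}[Hybrid Argument, cf.~\cite{BBBV97}]\label{prop:hybrid}
  If an algorithm always makes at most $N$ queries to a unitary $U$, then
  replacing $U$ by a unitary $U'$ changes the probability of any output event by
  at most $2N\Abs{U-U'}$.
\end{proposition}

\begin{proof}
  Defer all measurements and replace the queries one at a time.
  Each replacement moves the final state by at most $\Abs{U-U'}$, and so changes
  the probability by at most twice that.
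\end{proof}

\section{Approximate Oracle}\label{sec:oracle}

A \emph{sample} is a pair $(i,\nu)$ consisting of an index $i\in[n]$ and a real
estimate $\nu$.
It is \emph{accurate} if $\abs{\nu-v_i}\le\eps$.

\begin{definition}[Approximate Oracle, cf.~{\cite[Definition~3.1]{GJW25}}]
  A unitary $V$ is an \emph{$(\eps,\delta_0)$-approximate oracle} for $v$ if,
  for each $i\in[n]$, we have $V\ket{i}\ket{0}=\ket{i}\ket{\Lambda_i}$, and
  measuring the estimate register of $\ket{\Lambda_i}$ gives an accurate sample
  $(i,\nu)$ with probability at least $1-\delta_0$.
  The state $\ket{\Lambda_i}$ may include ancillary registers.
\end{definition}

Every approximate oracle in the sense of~\cite{GJW25} has this property.
We use $V$ only to draw samples with a random index.

\begin{definition}[Sampler]
  A unitary $U$ is an \emph{$\eta$-sampler} if measuring two designated
  registers of $U\ket{0}$ gives a sample whose index is uniform in $[n]$ and
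  which, conditioned on any index, is accurate with probability at least
  $1-\eta$.
\end{definition}

The usual median trick~\cite{NWZ09} gives a sampler that is close to an
error-free one.

\begin{proposition}[Error Reduction]\label{prop:sampler}
  Let $V$ be an $(\eps,1/3)$-approximate oracle and let $\eta\in(0,1/2)$.
  \begin{enumerate}
    \item[(a)] An $\eta$-sampler can be implemented with $O(\log(1/\eta))$
          queries to $V$.
    \item[(b)] For every $\eta$-sampler $U$, there is a $0$-sampler $U'$ with
          $\Abs{U-U'}\le\sqrt{2\eta}$.
  \end{enumerate}
\end{proposition}

\begin{proof}
  (a) Prepare $n^{-1/2}\sum_i\ket{i}$, apply $V$ with $r$ fresh target
  registers, and reversibly compute the median of the $r$ estimates, where $r$
  is the least odd integer with $r\ge 18\ln(1/\eta)$.
  Given $i$, the estimates are independent.
  By Hoeffding's inequality, a majority of them, and hence the median, is
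  accurate except with probability $e^{-r/18}\le\eta$.

  (b) Write $U\ket{0}=n^{-1/2}\sum_i\ket{i}\ket{\phi_i}$.
  Project $\ket{\phi_i}$ onto the estimates that are accurate for $i$, and
  normalize to get $\ket{\phi_i'}$.
  The inner product of $U\ket{0}$ with
  $\ket{\Phi'}=n^{-1/2}\sum_i\ket{i}\ket{\phi_i'}$ is a real number
  $\cos\theta\ge\sqrt{1-\eta}\ge 1-\eta$.
  Let $W$ rotate $U\ket{0}$ to $\ket{\Phi'}$ in the plane they span and fix its
  orthogonal complement.
  Then $U'=WU$ is a $0$-sampler, and
  $\Abs{U-U'}=\Abs{I-W}=\sqrt{2-2\cos\theta}\le\sqrt{2\eta}$.
\end{proof}

\section{Weak and Strong Approximate Minimum Index Sets}\label{sec:sets}

\begin{definition}[Approximate Minimum Index Sets,
  {\cite[Definitions~4.3 and~4.5]{GJW25}}]
  Let $\gamma\ge0$.
  A set $S\subseteq[n]$ of size $k$ is
  \begin{itemize}
    \item a \emph{weak $(k,\gamma)$-approximate minimum index set} if it has an
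          enumeration $i_1,\dots,i_k$ with
          $v_{s_r}\le v_{i_r}\le v_{s_r}+\gamma$ for all $r\in[k]$;
    \item a \emph{strong $(k,\gamma)$-approximate minimum index set} if
          $v_i\le v_j+\gamma$ for all $i\in S$ and $j\notin S$.
  \end{itemize}
\end{definition}

It suffices to find a strong set, as observed
in~\cite[Proposition~4.6]{GJW25}.

\begin{proposition}\label{prop:strong-weak}
  Every strong $(k,\gamma)$-approximate minimum index set $S$ is also a weak
  one.
\end{proposition}

\begin{proof}
  Enumerate $S$ so that $v_{i_1}\le\dots\le v_{i_k}$.
  Clearly $v_{s_r}\le v_{i_r}$.
  Some $j\in\{s_1,\dots,s_r\}$ is not among $i_1,\dots,i_{r-1}$.
  Whether or not $j\in S$, we have $v_{i_r}\le v_j+\gamma\le v_{s_r}+\gamma$.
\end{proof}

\section{Quantum Algorithm for Finding Approximate Minimum Index Sets}

Order samples by their estimates, breaking ties by index.
For a finite set $A$ of samples, define $\Top(A)$ by the following scan: go
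through $A$ in increasing order, and keep a sample if fewer than $k$ samples
have been kept so far and none of them has its index.
Thus $\Top(A)$ holds the first sample of each of the first $k$ indices to
appear.
For a set $L$ of samples, let
\[
  G(L)=\{\,x : \Top(L\cup\{x\})\ne L\,\}
\]
be the set of samples that would change it.
With $c$ as in Theorem~\ref{thm:aa} and a target failure probability $\delta$,
put
\begin{equation}\label{eq:parameters}
  T=\ceil{n\ln(4k)},\qquad
  Q=\ceil[\big]{8c\sqrt{kT}},\qquad
  m=\ceil{\log_2(2/\delta)},\qquad
  \eta=\frac{\delta^2}{32(mQ)^2}.
\end{equation}

\begin{algorithm}[h]
  \caption{$\mathsf{GreedyMin}(U,k,\delta)$}\label{alg:main}
  \begin{algorithmic}[1]
    \REQUIRE An $\eta$-sampler $U$, $k\in[n]$, and $\delta\in(0,1/2)$.
    \ENSURE A strong $(k,2\eps)$-approximate minimum index set, with probability
    at least $1-\delta$.
    \FOR{round $j=1,\dots,m$}
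      \STATE $L\gets\emptyset$.
      \STATE Repeat $L\gets\Top\bigl(L\cup\{\mathsf{QSearch}(U,G(L))\}\bigr)$,
      stopping just before the $(Q+1)$-st query to $U$ in this round and
      abandoning the search in progress.\label{line:loop}
      \STATE $L^{(j)}\gets L$.
    \ENDFOR
    \STATE Return the set of indices in $\Top(L^{(1)}\cup\dots\cup L^{(m)})$.
  \end{algorithmic}
\end{algorithm}

\begin{theorem}[Approximate Minimum Index Set Finding]\label{thm:main}
  Let $V$ be an $(\eps,\delta_0)$-approximate oracle for $v\in\mathbb{R}^n$ with
  $\delta_0\le1/3$, and let $k\in[n]$ and $\delta\in(0,1/2)$.
  Run Algorithm~\ref{alg:main} on the sampler of
  Proposition~\ref{prop:sampler}(a).
  With probability at least $1-\delta$, its output is both a strong and a weak
  $(k,2\eps)$-approximate minimum index set for $v$.
  The number of queries to $V$ is always
  \[
    O\Bigl(\sqrt{nk\log(2k)}\,\log(1/\delta)\log(n/\delta)\Bigr)
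    =\widetilde{O}(\sqrt{nk}).
  \]
\end{theorem}

\subsection{Properties of the Scan}

\begin{lemma}\label{lem:top}
  \leavevmode
  \begin{enumerate}
    \item[(a)] $\Top(\Top(A)\cup B)=\Top(A\cup B)$ for all finite sets $A,B$ of
          samples.
    \item[(b)] If $X_1,\dots,X_t$ are independent and identically distributed
          samples, then
          \[
            \Pr\bigl[\Top(\{X_1,\dots,X_t\})\ne\Top(\{X_1,\dots,X_{t-1}\})\bigr]
            \le k/t.
          \]
  \end{enumerate}
\end{lemma}

\begin{proof}
  (a) The scan discards a sample exactly when it is preceded by a sample of the
  same index or by samples of $k$ different indices.
  So whatever is discarded from $A$ is also discarded from $A\cup B$, and
  deleting discarded samples in advance does not affect a scan.

  (b) Let $A=\{X_1,\dots,X_t\}$ and $A_j=\{X_l : l\in[t],\ l\ne j\}$.
  For each element of $\Top(A)$, mark one position at which it occurs.
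  If $j$ is unmarked, then $\Top(A)\subseteq A_j\subseteq A$, so (a) with
  $B=A_j$ gives $\Top(A_j)=\Top(A)$.
  Hence at most $k$ of the $t$ events $\Top(A_j)\ne\Top(A)$ occur at once.
  They are equally likely by symmetry, so each has probability at most $k/t$.
  Take $j=t$.
\end{proof}

Call $L$ \emph{complete} if $L=\Top(A)$ for some finite set $A$ of accurate
samples in which all of the indices $s_1,\dots,s_k$ occur.

\begin{lemma}\label{lem:complete}
  If $L$ is complete, then so is $\Top(L\cup B)$ for every finite set $B$ of
  accurate samples.
  Moreover, the set $S$ of indices in $L$ is a strong $(k,2\eps)$-approximate
  minimum index set.
\end{lemma}

\begin{proof}
  The first claim follows from Lemma~\ref{lem:top}(a).
  For the second, write $L=\Top(A)$ as in the definition, and note that
  $\abs{S}=k$.
  If $S=\{s_1,\dots,s_k\}$, we are done.
  Otherwise, the minimum of $v$ outside $S$ is attained at some
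  $j\in\{s_1,\dots,s_k\}\setminus S$, which has a sample $(j,\nu')\in A$.
  Every $(i,\nu)\in L$ precedes this sample, so
  $v_i\le\nu+\eps\le\nu'+\eps\le v_j+2\eps$.
\end{proof}

\subsection{Correctness and Query Complexity}

We first analyze one round with an error-free sampler.

\begin{proposition}\label{prop:round}
  If $U$ is a $0$-sampler, then a round of Algorithm~\ref{alg:main} ends with a
  complete $L$ with probability at least $1/2$.
\end{proposition}

\begin{proof}
  Let $X,X_1,X_2,\dots$ be independent samples obtained by measuring $U\ket{0}$,
  and let $p(L)=\Pr[X\in G(L)]$.
  For the analysis, remove the query limit from line~\ref{line:loop} and slow
  the loop down as follows.
  In each \emph{step}, toss a coin that shows heads with probability $p(L)$.
  On heads, perform one iteration of the loop; on tails, do nothing.
  The coins only delay the iterations, and if $p(L)=0$, both versions keep $L$
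  forever.
  We may therefore couple the two versions so that they perform the same
  iterations until the actual round is stopped.
  Let $L_t$ be the value of $L$ after $t$ steps, and let $C$ be the number of
  queries in the first $T$ steps.

  By Theorem~\ref{thm:aa}, a step has the same effect in distribution as
  replacing $L$ by $\Top(L\cup\{X\})$ for a fresh, unconditioned sample $X$.
  By Lemma~\ref{lem:top}(a) and induction,
  \begin{equation}\label{eq:stream}
    L_t \text{ is distributed as } \Top(\{X_1,\dots,X_t\}).
  \end{equation}
  The $X_t$ are accurate and have uniform indices.
  A union bound over $s_1,\dots,s_k$ thus shows that $L_T$ is complete except
  with probability at most $k(1-1/n)^T\le1/4$.

  Next, \eqref{eq:stream} and Lemma~\ref{lem:top} give
  $\E[p(L_{t-1})]\le k/t$.
  Given $L_{t-1}=L$, step $t$ runs a search with probability $p(L)$, and that
  search has expected cost at most $c/\sqrt{p(L)}$.
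  So the expected cost of the step is at most $c\sqrt{p(L)}$.
  By Jensen's inequality,
  \[
    \E[C]\le c\sum_{t=1}^{T}\E\Bigl[\sqrt{p(L_{t-1})}\Bigr]
    \le c\sum_{t=1}^{T}\sqrt{\frac{k}{t}}
    \le 2c\sqrt{kT}\le\frac{Q}{4}.
  \]
  Markov's inequality gives $\Pr[C>Q]\le1/4$.

  Hence, with probability at least $1/2$, the set $L_T$ is complete and
  $C\le Q$.
  In that case the actual round reaches $L_T$ within its budget, and any later
  iterations keep $L$ complete by Lemma~\ref{lem:complete}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  First run the algorithm on the $0$-sampler $U'$ of
  Proposition~\ref{prop:sampler}(b) in place of $U$.
  Then every sample it finds is accurate.
  The rounds are independent, so by Proposition~\ref{prop:round} some $L^{(j)}$
  is complete, except with probability at most $2^{-m}\le\delta/2$.
  By Lemma~\ref{lem:complete}, $\Top(L^{(1)}\cup\dots\cup L^{(m)})$ is then
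  complete, and the output is a strong $(k,2\eps)$-approximate minimum index
  set.
  It is also a weak one by Proposition~\ref{prop:strong-weak}.

  The algorithm makes at most $mQ$ queries to its sampler.
  By Proposition~\ref{prop:hybrid}, returning from $U'$ to $U$ adds at most
  $2mQ\sqrt{2\eta}=\delta/2$ to the failure probability.
  Finally, $mQ=O(\sqrt{nk\log(2k)}\,\log(1/\delta))$, and each query to $U$
  costs $O(\log(1/\eta))=O(\log(n/\delta))$ queries to $V$.
\end{proof}

\begin{remark}[Comparison with the Formal Statements
  in~\cite{GJW25}]\label{rem:strength}
  Theorems~5.2 and~6.1 of~\cite{GJW25}, restated there as Theorems~B.4 and~C.7,
  have success probability $1-\delta-\widetilde{O}(nd\delta_0\sqrt{kd})$, where
  $d$ is the dimension of the estimate register.
  For $\delta_0\le1/3$, Theorem~\ref{thm:main} removes the last term.
  For $\delta_0>1/3$, that term is $\Omega(1)$ and the bound asserts nothing.
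  If $\delta_0$ is already at most the $\eta$ of~\eqref{eq:parameters}, then one
  query to $V$ gives an $\eta$-sampler, and our factor $\log(n/\delta)$
  disappears.
\end{remark}

\begin{remark}[Time Complexity]
  The $\widetilde{O}(\sqrt{nk})$ time bound of~\cite[Theorem~C.7]{GJW25} also
  carries over, with the quantum-read classical-write memory used there.
  To test whether $(i,\nu)\in G(L)$, compare it with the sample of index $i$ in
  $L$, if there is one.
  If there is none, accept when $\abs{L}<k$ or when $(i,\nu)$ precedes the last
  sample of $L$.
  With $L$ stored in two balanced search trees, one by index and one by sample
  order, tests and updates take $O(\log(2k))$ comparisons and memory operations.
  Every iteration makes at least one query, so the work per query is polynomial
  in $\log(n/\delta)$ and the number of qubits on which $V$ acts.
\end{remark}

\section{Discussion}

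We have shown that the greedy loop of~\cite{DHHM06}, applied to index--estimate
pairs and stopped at a fixed budget, solves both forms of approximate
$k$-minimum finding.
It does not need to know $\eps$.
The applications in~\cite{GJW25} to expectation values and low-lying energies
call their strong algorithm as a black box, so Algorithm~\ref{alg:main} can take
its place.
We close with two questions.

\begin{itemize}
  \item Our bound retains logarithmic factors, so it does not settle the
        question in~\cite{GJW25} of removing them.
        Do $O(\sqrt{nk})$ queries to an $(\eps,1/3)$-approximate oracle suffice
        for all $k$, as they do for $k=1$~\cite{Bae26}?
  \item The bound on $\E[C]$ uses only Lemma~\ref{lem:top}(a) and the fact that
        $\Top(A)$ is a subset of $A$ of size at most $k$.
        Minimum-weight bases in a matroid of rank $k$ have the same two
        properties.
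        Which other selection problems with approximate oracles can be solved in
        this way?
\end{itemize}

\end{document}
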